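\documentclass[a4paper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[utf8]{inputenc}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\begin{document}

\title{A short proof of the characterization of bipartite reducible
stable matching instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A stable matching instance with strict, possibly incomplete preference lists is
bipartite reducible if some bipartite subgraph has exactly the same stable
matchings. Farczadi and Guri\v{c}anov\'a proved that such instances can be
recognized in polynomial time: when a stable matching exists, it suffices to
test one particular subgraph $H$ for bipartiteness. Their proof goes through an
integrality criterion for a face of the fractional stable matching polytope. We
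give a short combinatorial proof. If a bipartite subgraph has the same stable
matchings, then any two agents on the same side receive their worst stable
partners in a common stable matching, and an edge of $H$ between them would
block it. The lemmas behind this argument are elementary and are proved in full.
The recognition algorithm also uses Irving's algorithm and the Gale--Shapley
existence theorem.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph whose vertices are \emph{agents}, and let
each agent $v$ rank its neighbors in a strict order $\prec_v$, where
$u\prec_v w$ means that $v$ prefers $u$ to $w$. We put $v$ itself at the very
end of this order, to stand for being unmatched. Accordingly, for a matching $M$
we write $M(v)$ for the partner of $v$, with $M(v)=v$ if $M$ does not cover $v$.
An edge $uv$ \emph{blocks} $M$ if $v\prec_u M(u)$ and $u\prec_v M(v)$, and a
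matching blocked by no edge is \emph{stable}. A subgraph $K$ of $G$ inherits the
preferences, and $\St(K)$ denotes its set of stable matchings. Isolated vertices
do not affect this set, so we take all subgraphs to have vertex set $V$.

A stable matching of minimum weight can be found by linear programming if $G$ is
bipartite, whereas the general problem is NP-hard. It is therefore useful to
know when $(G,\prec)$ is \emph{bipartite reducible}, that is, when
$\St(K)=\St(G)$ for some bipartite subgraph $K$. Farczadi and Guri\v{c}anov\'a
\cite{FG} introduced this notion and showed how to test for it. The difficulty
is that an edge which lies in no stable matching may still be needed to block
other matchings, and there can be many ways of choosing which such edges to
keep.

\subsection{Our contribution and results.}

We give a simpler proof of the main theorem of \cite{FG}, which has a structural
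part (Theorem~4 there) and an algorithmic part (Result~1 there). When $G$ has a
stable matching, let $H$ be the graph that remains after every agent discards
the neighbors it ranks below its worst stable partner. This is the graph
produced by the elimination procedure of \cite{FG}
(Lemma~\ref{lem:same} below).

\begin{result}
If $G$ has a stable matching, then $\St(H)=\St(G)$, and $(G,\prec)$ is bipartite
reducible if and only if $H$ is bipartite.
\end{result}

\begin{result}
For every instance $(G,\prec)$, one can in polynomial time either find a
bipartite subgraph with the same stable matchings as $G$ or conclude that there
is none.
\end{result}

The proof in \cite{FG} first reduces to instances whose stable matchings are
perfect. It then introduces a face of the fractional stable matching polytope,
shows that edge elimination preserves this face, and describes its vertices by
semi-stable partitions. From this it derives an integrality criterion, which is
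applied both to $G$ and to the competing bipartite subgraph. These steps rest on
polyhedral theorems of Abeledo and Rothblum \cite{AR} and Chen et al.\
\cite{CDHZ}.

We replace all of these steps by exhibiting one blocking edge
(Section~\ref{sec:proof}). The argument also gives a little more: every
bipartition of the competing subgraph is itself a bipartition of $H$. Our proof
of Result~1 uses no outside theorem. Result~2 uses only the two classical facts
stated at the start of Section~\ref{sec:prelim}. The integrality criterion of
\cite{FG} is no longer needed, but for completeness we recover it in
Section~\ref{sec:poly}. We do not treat the approximation algorithm of
\cite{FG}, which is a separate result.

\subsection{Related work.}

Stable matchings were introduced by Gale and Shapley \cite{GS}, and Irving
\cite{Irving} showed how to decide their existence in non-bipartite graphs. The
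linear description for bipartite graphs is due to Vande Vate \cite{VV} and
Rothblum \cite{Rothblum}, and the hardness of the general weighted problem to
Feder \cite{Feder}. Chen et al.\ \cite{CDHZ} proved that Rothblum's system
defines an integral polytope exactly when the first phase of Irving's algorithm
leaves a bipartite graph. Farczadi and Guri\v{c}anov\'a showed that the
bipartite reducible instances form a strictly larger class. Theirs is the only
earlier proof of Results~1 and~2 that we know of.

Other ways of relating general instances to bipartite ones use rotations in
place of subgraphs. Iwama and Miyazaki \cite{IM} study reductions to marriage
instances built from a rotation poset. Cheng and Rosenbaum \cite{CR} measure how
far the rotation poset is from that of a marriage instance, and show that the
weighted problem is fixed-parameter tractable in this distance.

Our tools are not new. Lemma~\ref{lem:opposite} is the classical decomposition
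lemma with its usual counting proof; see Knuth \cite{Knuth} and Gale and
Sotomayor \cite{GSo} for bipartite graphs, and Gusfield and Irving \cite{GI} for
general graphs. Lemma~\ref{lem:worse} is Conway's lattice operation, reported in
\cite{Knuth}. Truncating lists is a standard device \cite{Irving,GI}. The
description of $H$ by worst stable partners is implicit in
\cite[Theorem~3]{FG} and the discussion following it, and
Lemma~\ref{lem:inverse} is \cite[Lemma~3]{FG}, which we reprove by the same
argument. What we add is the observation that Conway's operation, carried out in
the competing subgraph and tested for stability in $G$, proves the
characterization directly.

\section{Preliminaries}\label{sec:prelim}

The algorithm relies on two published facts. First, every bipartite instance has
a stable matching \cite{GS}. Second, \emph{Irving's algorithm} takes any
instance with strict, possibly incomplete lists and, in polynomial time, returns
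a stable matching or reports that there is none (\cite{Irving}; see
\cite[Section~4.5]{GI} for incomplete lists).

For the next two lemmas, let $M$ and $N$ be stable matchings of an instance
$(K,\prec)$, and put
\[
P=\{v: M(v)\prec_v N(v)\},\qquad Q=\{v: N(v)\prec_v M(v)\}.
\]

\begin{lemma}\label{lem:opposite}
Each of $M$ and $N$ matches $P$ onto $Q$. In particular, $M$ and $N$ cover the
same agents.
\end{lemma}

\begin{proof}
An agent $v\in P$ has a partner $u\neq v$ in $M$. The edge $uv$ is not in $N$
and does not block $N$, so $u\in Q$. Thus $M$ maps $P$ injectively into $Q$. By
symmetry $N$ maps $Q$ injectively into $P$, so both maps are bijections. Outside
$P\cup Q$ the two matchings agree. \qed
\end{proof}

\begin{lemma}[Conway]\label{lem:worse}
If $K$ has a bipartition $(A,B)$, then some $L\in\St(K)$ gives every $a\in A$
the worse of $M(a)$ and $N(a)$.
\end{lemma}

\begin{proof}
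By Lemma~\ref{lem:opposite}, both $M$ and $N$ match $P\cap A$ onto $Q\cap B$.
Let $L$ be the matching that follows $N$ on these two sets and $M$ elsewhere. It
gives each agent of $A$ the worse of its two partners, and each agent of $B$ the
better. Suppose an edge $ab$ of $K$, with $a\in A$, blocks $L$. Then $b$ prefers
$a$ to both $M(b)$ and $N(b)$, and $a$ prefers $b$ to at least one of $M(a)$ and
$N(a)$. So $ab$ blocks $M$ or $N$, a contradiction. \qed
\end{proof}

\section{Truncating the preference lists}

A \emph{cutoff} $c$ assigns to each agent $v$ a value $c(v)$, which is a
neighbor of $v$ or $v$ itself. Let $G_c$ be the subgraph formed by the edges
$uv\in E$ with
\[
v\preceq_u c(u)\quad\text{and}\quad u\preceq_v c(v).
\]
A matching $M$ \emph{respects} $c$ if $M(v)\preceq_v c(v)$ for all $v\in V$.

\begin{lemma}\label{lem:cut}
Let $c$ be a cutoff.
\begin{enumerate}[(i)]
\item A matching of $G$ that respects $c$ lies in $G_c$, and it is stable in $G$
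if and only if it is stable in $G_c$.
\item If one stable matching of $G_c$ respects $c$, then all of them do.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $M$ respect $c$. An edge $uv$ outside $G_c$ has an end, say $v$, with
$M(v)\preceq_v c(v)\prec_v u$. So it neither belongs to $M$ nor blocks $M$.

(ii) A matching of $G_c$ respects $c$ exactly when it covers every $v$ with
$c(v)\neq v$. Apply Lemma~\ref{lem:opposite} to $G_c$. \qed
\end{proof}

\begin{definition}
Suppose $\St(G)\neq\emptyset$. The \emph{stable partners} of $v$ are the values
$M(v)$ with $M\in\St(G)$. Let $f(v)$ be the best of them and $\ell(v)$ the
worst, and set $H=G_\ell$. Let $E_M$ be the union of all stable matchings of
$G$.
\end{definition}

We assume $\St(G)\neq\emptyset$ whenever this notation is used. By
Lemma~\ref{lem:opposite}, an agent $v$ is covered either by all stable matchings
or by none. We call it \emph{matched} in the first case; in the second,
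$f(v)=\ell(v)=v$.

\begin{corollary}\label{cor:H}
$\St(H)=\St(G)$.
\end{corollary}

\begin{proof}
Every stable matching of $G$ respects $\ell$, so it is stable in $H$ by
Lemma~\ref{lem:cut}(i). There is at least one, so by (ii) every stable matching
of $H$ respects $\ell$, and by (i) is stable in $G$. \qed
\end{proof}

In \cite{FG}, the graph $H$ is defined by an \emph{elimination procedure}: as
long as the last remaining edge of some agent is not in $E_M$, delete that edge.
The next lemma serves only to confirm that the two definitions agree.

\begin{lemma}\label{lem:same}
Every run of the elimination procedure ends with $H$.
\end{lemma}

\begin{proof}
Suppose $uv$ is deleted as the last edge of $v$. If $v$ is matched, the edge
$v\ell(v)\in E_M$ is still present, so $\ell(v)\prec_v u$. Otherwise
$\ell(u)\prec_u v$, because $uv$ blocks no stable matching. Hence no edge of $H$
is deleted. Conversely, while an edge outside $H$ remains, the last edge of some
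agent $v$ ranks below $\ell(v)$. That edge is not in $E_M$, so the procedure
continues. \qed
\end{proof}

\subsection{Algorithm}

A best stable partner can be found by truncating a single list, and the best
stable partners determine the worst ones.

\begin{lemma}\label{lem:inverse}
The map $f$ is a permutation of $V$ with inverse $\ell$.
\end{lemma}

\begin{proof}
As $V$ is finite, it suffices to show that $\ell(f(v))=v$. This is clear if $v$
is not matched. Otherwise $v$ is a stable partner of $u=f(v)$. If some
$M\in\St(G)$ had $v\prec_u M(u)$, then $M(v)\neq u$, so $u\prec_v M(v)$ and $uv$
would block $M$. Hence $\ell(u)=v$. \qed
\end{proof}

\noindent\textbf{Algorithm 1.} The input is an instance with
$\St(G)\neq\emptyset$.
\begin{enumerate}
\item For each agent $v$ and each neighbor $u$ of $v$, run Irving's algorithm on
$G-\{vw\in E: u\prec_v w\}$. Say that $u$ \emph{passes} for $v$ if the run
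returns a matching that covers $v$.
\item Let $f(v)$ be the best neighbor that passes for $v$, or $v$ if none does.
\item Return $G_\ell$, where $\ell=f^{-1}$.
\end{enumerate}

\begin{lemma}\label{lem:alg}
Algorithm 1 computes $H$ in polynomial time.
\end{lemma}

\begin{proof}
The graph in Step~1 is $G_c$, where $c(v)=u$ and $c(w)=w$ for $w\neq v$. By
Lemma~\ref{lem:cut}, $u$ passes for $v$ if and only if some $M\in\St(G)$ has
$M(v)\preceq_v u$. So Step~2 finds the best stable partners, and Step~3 returns
$H$ by Lemma~\ref{lem:inverse}. Irving's algorithm is called $2|E|$ times. \qed
\end{proof}

\section{Recognizing bipartite reducible instances}

The following theorem, together with Corollary~\ref{cor:H}, is Result~1.

\begin{theorem}\label{thm:main}
Suppose $\St(G)\neq\emptyset$. If $K$ is a subgraph of $G$ with
$\St(K)=\St(G)$, then every bipartition of $K$ is a bipartition of $H$.
Consequently, $(G,\prec)$ is bipartite reducible if and only if $H$ is
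bipartite.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $(A,B)$ be a bipartition of $K$, and suppose that an edge $uv$ of $H$ has
both ends on one side, say $A$. Choose $M,N\in\St(G)=\St(K)$ with
$M(u)=\ell(u)$ and $N(v)=\ell(v)$. Lemma~\ref{lem:worse}, applied in $K$, gives
$L\in\St(K)=\St(G)$ with
\[
L(u)=\ell(u)\quad\text{and}\quad L(v)=\ell(v).
\]
Since $uv$ is an edge of $H$, we have $v\preceq_u L(u)$ and $u\preceq_v L(v)$.
Since $uv$ is not an edge of $K$, it is not in $L$, so both preferences are
strict. Thus $uv$ blocks $L$ in $G$, a contradiction.

It follows that $H$ is bipartite whenever $(G,\prec)$ is bipartite reducible.
The converse holds by Corollary~\ref{cor:H}. \qed

\medskip
We can now deduce Result~2.

\begin{corollary}\label{cor:alg}
There is a polynomial-time algorithm which, given any instance $(G,\prec)$,
returns a bipartite subgraph with the same stable matchings or correctly reports
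that there is none.
\end{corollary}

\begin{proof}
Run Irving's algorithm on $G$. If $\St(G)=\emptyset$, there is no such subgraph,
because every bipartite instance has a stable matching. Otherwise compute $H$ by
Lemma~\ref{lem:alg}. If $H$ is bipartite, return it; this is correct by
Corollary~\ref{cor:H}. If not, there is no such subgraph by
Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection{Recovering the polyhedral characterization}\label{sec:poly}

Nothing above depends on this subsection. Write $\delta(v)$ for the set of edges
at $v$. For $e\in E$, let $\phi(e)$ consist of $e$ and the edges that an end of
$e$ prefers to $e$. The fractional stable matching polytope and the face studied
in \cite{FG} are
\begin{align*}
FSM(G)&=\{x\in\R^E_{\geq0}: x(\delta(v))\leq1\ \ \forall v\in V,\quad
          x(\phi(e))\geq1\ \ \forall e\in E\},\\
\overline{FSM}(G)&=\{x\in FSM(G): x_e=0\ \ \forall e\notin E_M\}.
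\end{align*}
The integral points of either polytope are the incidence vectors of the stable
matchings. Rothblum's theorem \cite{Rothblum} states that $FSM(K)$ is integral
for every bipartite instance $(K,\prec)$. So in a bipartite reducible instance,
a stable matching of minimum or maximum weight is found by one linear program
over $FSM(H)$, as in \cite{FG}.

\begin{theorem}[Farczadi and Guri\v{c}anov\'a \cite{FG}]\label{thm:poly}
Suppose $\St(G)\neq\emptyset$. Then $\overline{FSM}(G)$ is integral if and only
if $H$ is bipartite.
\end{theorem}

The Appendix gives a proof. It follows the idea of \cite[Theorem~5]{FG}, which
is modeled on \cite{CDHZ}, but works with a single point and needs no
description of the vertices.

\section*{Appendix}

\subsubsection{Proof of Theorem \ref{thm:poly}.}

Suppose $H$ is bipartite. A point of $\overline{FSM}(G)$ is supported on
$E_M\subseteq E(H)$, so its restriction to $E(H)$ lies in $FSM(H)$. By
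Rothblum's theorem and Corollary~\ref{cor:H}, it is a convex combination of
stable matchings of $G$. Hence $\overline{FSM}(G)$ is integral.

For the converse, we first show that
\begin{equation}\label{eq:between}
f(u)\preceq_u v\preceq_u\ell(u)\qquad\text{for every edge $uv$ of $H$.}
\end{equation}
The second relation holds by the definition of $H$. For the first, take
$N\in\St(G)$ with $N(v)=\ell(v)$. Either $uv\in N$, or $u\prec_v N(v)$ and
stability gives $N(u)\prec_u v$. In both cases
$f(u)\preceq_u N(u)\preceq_u v$. In particular, both ends of an edge of $H$ are
matched.

Let $\chi^e$ be the unit vector of the edge $e$, and consider the point
\[
x=\frac12\sum_{v\text{ matched}}\chi^{vf(v)},
\]
which is supported on $E_M$. By Lemma~\ref{lem:inverse}, exactly two terms meet
a matched agent $v$: the edge $vf(v)$, indexed by $v$, and the edge $v\ell(v)$,
indexed by $\ell(v)$. No term meets any other agent, so $x(\delta(v))\leq1$
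throughout. Now let $e=uv\in E$.
\begin{itemize}
\item If $e$ is not in $H$, say $\ell(v)\prec_v u$, then $v$ is matched and both
terms at $v$ lie in $\phi(e)$. So $x(\phi(e))\geq1$.
\item If $e$ is in $H$, the terms indexed by $u$ and $v$ lie in $\phi(e)$ by
\eqref{eq:between}. Any other term at $u$ is $u\ell(u)$ with
$v\prec_u\ell(u)$, which is not in $\phi(e)$, and likewise at $v$. So
$x(\phi(e))=1$.
\end{itemize}
Thus $x\in\overline{FSM}(G)$. If this polytope is integral, then $x$ is a convex
combination of stable matchings. Let $M$ be one with positive coefficient. Every
constraint that is tight at $x$ is tight at $M$. Hence
$M(v)\in\{f(v),\ell(v)\}$ for all $v$, and $|M\cap\phi(e)|=1$ for all edges $e$
of $H$. Put $A=\{v:M(v)=f(v)\}$.

Let $uv$ be an edge of $H$. If $f(u)=\ell(u)$, both equal $v$ by
\eqref{eq:between}, and $f(v)=\ell(v)=u$ by Lemma~\ref{lem:inverse}. By
\eqref{eq:between} again, $uv$ is then a whole component of $H$ and can be
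ignored. So assume that $f$ and $\ell$ differ at both $u$ and $v$. If $uv\in M$,
then
\[
u\in A\iff v=f(u)\iff u=\ell(v)\iff v\notin A.
\]
If $uv\notin M$, then by \eqref{eq:between} the edge of $M$ at $u$ lies in
$\phi(uv)$ exactly when $u\in A$, and likewise for $v$. Hence
$|\{u,v\}\cap A|=|M\cap\phi(uv)|=1$. In both cases exactly one end of $uv$ lies
in $A$, so $H$ is bipartite. \qed

\begin{remark}
Theorem~5 of \cite{FG}, stated for instances with a perfect stable matching, has
two further clauses, and they follow as they do there. The vertices of
$\overline{FSM}(G)$ are half-integral because it is a face of $FSM(G)$, all of
whose vertices are half-integral \cite{AR}. Also, $H$ is bipartite if and only
if all the subgraphs $H_{\mathcal C}\subseteq H$ that \cite{FG} attaches to
semi-stable partitions $\mathcal C$ are bipartite. Indeed, the cycles of the
permutation $f$ form such a partition, whose point is the vector $x$ above, and
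for this partition $H_{\mathcal C}=H$ by \eqref{eq:between}.
\end{remark}

\end{document}
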